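# Which centers make approximation by Gaussian networks a linear process?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian network is a finite linear combination of translates of $\exp(-|x|^2)$ on $\mathbb R^s$. Mhaskar proved that, for a function with polynomial decay, a polynomial rate of $L^p$ approximation by networks with minimal separation $1/m$ forces a corresponding rate for Hermite functions of degree $m^2$. For $p\ne2$ he required the networks to have at most $\exp(cm^2)$ neurons. We remove this requirement and allow the centers to cluster. The approximant may be any sum of $K$ networks whose reciprocal separations add up to at most $m$. We prove that such sums approximate no better, up to an exponentially small term, than functions of bandwidth $\kappa m+\mathcal O(\sqrt K)$, and we obtain similar comparisons with Hermite functions and with an explicit linear operator. The threshold for $\kappa$ is identified in every dimension as a spectral gap constant; on the line it is $\pi/2$. Finally, we characterize the translation invariant families of center sets for which the converse theorem is true. On the line, it is true if and only if every interval of length $m$ contains $\mathcal O(m^2)$ centers.

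## 1 Introduction

Let $s\ge1$ be an integer and $G(x)=\exp(-|x|^2)$, $x\in\mathbb R^s$. A *Gaussian network* with a finite set $X$ of *centers* is a function $\sum_{y\in X}a_yG(\cdot-y)$, and each term is called a *neuron*. Approximation by such networks is a nonlinear process when the centers may depend on the target function. One would like to know when this freedom gives an advantage over linear methods.

In [9], Mhaskar measured the cost of a network by the reciprocal of the minimal separation among its centers. Suppose that $f$ can be approximated in $L^p$ to within $\mathcal O(m^{-\beta})$ by networks with separation at least $1/m$, and that the norm of $f$ outside $[-m,m]^s$ is $\mathcal O(m^{-\beta_1})$. His converse theorem states that $f$ can then be approximated to within $\mathcal O(n^{-\min(\beta,\beta_1)/2})$ by weighted polynomials of degree $n$. For $p\neq 2$ it has the further hypothesis that the number $N$ of neurons satisfies $\log N=\mathcal O(m^2)$. Both the separation and the bound on $N$ are retained in the Bernstein inequality of [10], and in the converse theorem stated by Mhaskar and Poggio [11]. The proof in [9] bounds the coefficients of a network by its norm, using an estimate of Narcowich and Ward [12]. Such bounds break down when two centers approach each other.

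A different cost was considered by Erdélyi [3]. He proved the Bernstein inequality $\|g'\|_p\le c\sqrt N\|g\|_p$ for univariate networks with $N$ arbitrary centers, and derived converse theorems from it. Coalescing collinear centers produce frequencies of order $\sqrt N$ in every dimension, as in the recent counterexamples of Nielsen [13]. Erdélyi's inequality permits clusters but depends on the total number of neurons, whereas Mhaskar's theorem permits many more neurons but no clusters.

In this paper, we prove a converse theorem which permits both clusters and an unlimited number of neurons, for all $1\le p\le\infty$. It is an inequality between degrees of approximation at each fixed $m$, so that no particular rate has to be assumed. Its leading constant in the bandwidth, and in the degree of the weighted polynomials, is the best possible. We then give a condition on the centers which is necessary as well as sufficient for the converse theorem. In place of coefficient estimates we use *aliasing*: on the set of centers, a plane wave of high frequency coincides with a function of lower frequency and controlled size.

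We state the results in Section 2, and prove the converse theorems in Section 3. Section 4 contains the proofs of sharpness and of the characterization. The linear operators are constructed in Section 5. The appendix gives bounds for the spectral gap constant.

## 2 Main Results

We write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for a closed ball, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^s)$, and $e_\xi(x)=\exp(i\xi\cdot x)$. Let
$$\operatorname{dist}(p;f,V)=\inf_{g\in V}\|f-g\|_p,\qquad T_p(f,t)=\|f\|_{L^p(\{|x|>t\})}.$$
Scalars are complex; for real $f$ one may take real parts of the approximants. The Fourier transform is $\hat f(\xi)=\int fe_{-\xi}$, and the *spectrum* of a tempered distribution is the support of its Fourier transform.

Let $\mathbb B_\sigma$ be the class of bounded functions with spectrum in $B(0,\sigma)$. Let $\mathbb W_n$ be the class of weighted polynomials $Q(x)\exp(-|x|^2/2)$, where $Q$ has total degree at most $n$. This is a subspace of the class used in [9], where the degree is coordinatewise.

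For a finite set $X$, let $V(X)$ be the space of networks $G*\mu$, where $\mu$ is a measure on $X$. The *minimal separation* $q(X)$ is half the least distance between distinct points of $X$, with $q(X)=\infty$ if $X$ has fewer than two points. For real $m\ge0$ and integer $K\ge1$, we define
$$\mathbb G_{m,K}=\bigcup\Big\{V(X_1\cup\dots\cup X_K):\ \sum_{j=1}^K\frac1{q(X_j)}\le m\Big\}.\tag{2.1}$$
Nothing is assumed about the sizes or locations of the finite sets $X_j$, or about the distances between different $X_j$. Thus $\mathbb G_{m,1}$ consists of all networks with separation at least $1/m$, and $\mathbb G_{0,N}$ of all networks with at most $N$ neurons.

Consider the nonzero measures $\sum a_y\delta_y$ with bounded masses $a_y$, carried by possibly infinite sets whose points are at mutual distance at least $2$. Let $\kappa_s$ be the supremum of those $R$ for which some such measure has no spectrum in $\{|\xi|<R\}$. We recall in the appendix that $0<\kappa_s<\infty$ and $\kappa_1=\pi/2$.

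**Theorem 2.1** *Let $\kappa>\kappa_s$. There are positive constants $A,c_0,c,c_1$, depending only on $s$ and $\kappa$, with the following property. Let $1\le p\le\infty$, $f\in L^p(\mathbb R^s)$, $m\ge0$, $K\ge1$, $t\ge0$, $E=\operatorname{dist}(p;f,\mathbb G_{m,K})$, and*
$$\sigma\ge\kappa m+A\sqrt K.\tag{2.2}$$

(a) *We have*
$$\operatorname{dist}(p;f,\mathbb B_\sigma)\le E+ce^{-c_1\sigma^2}\|f\|_p.\tag{2.3}$$

(b) *For every integer $n$ with $2n\ge\sigma^2+2t^2$,*
$$\operatorname{dist}(p;f,\mathbb W_n)\le E+T_p(f,t)+ce^{-c_1n}\|f\|_p.\tag{2.4}$$

(c) *There is a linear operator $\mathcal L_{\sigma,t}$, independent of $p$ and $f$, whose values are networks with centers in $(\pi/\sigma)\mathbb Z^s\cap B(0,t+c\sigma)$, such that*
$$\|f-\mathcal L_{\sigma,t}f\|_p\le c_0E+T_p(f,t)+ce^{-c_1\sigma^2}\|f\|_p.\tag{2.5}$$
*For $p=2$, the constant $c_0$ may be replaced by $1$.*

*If $0<\kappa<\kappa_s$, then no choice of constants makes* (a) *or* (b) *true, even for $K=1$ and $p=2$.*

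Applying (c) to the approximating networks themselves and letting $t\to\infty$, we obtain the following consequence on the line. Given $\epsilon>0$, let $\mathbb L_m$ be the linear space of networks with centers in the fixed lattice $2((1+\epsilon)m)^{-1}\mathbb Z$. Then for large $m$, with constants depending on $\epsilon$,
$$\operatorname{dist}(p;f,\mathbb L_m)\le\operatorname{dist}(p;f,\mathbb G_{m,1})+ce^{-c_1m^2}\|f\|_p.\tag{2.6}$$
Thus, apart from the exponentially small term, equally spaced centers with almost the same separation do as well as freely chosen ones, without even the loss of a constant factor.

For polynomial rates, the theorem takes the following form.

**Corollary 2.1** *Let $1\le p\le\infty$, $\beta,\beta_1>0$, $f\in L^p(\mathbb R^s)$ and $S\ge\|f\|_p$. Suppose that*
$$T_p(f,m)\le Sm^{-\beta_1},\qquad\operatorname{dist}(p;f,\mathbb G_{m,m^2})\le Sm^{-\beta},\qquad m=1,2,\dots.\tag{2.7}$$
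*Then $\operatorname{dist}(p;f,\mathbb W_n)\le cSn^{-\min(\beta,\beta_1)/2}$ for $n\ge1$, where $c$ depends only on $s,\beta,\beta_1$.*

Since $\mathbb G_{m,1}\subset\mathbb G_{m,m^2}$, this contains Theorems 2.1 and 2.2 of [9], without the hypothesis on the number of neurons. The decay conditions in those theorems are printed with cubes of side $cm^2$. We follow the abstract and the proof in [9], where the side is of order $m$.

The class $\mathbb G_{m,m^2}$ contains $V(X)$ whenever, for some $r\le m$, each ball of radius $2r$ contains at most $mr$ points of $X$. Indeed, a greedy coloring splits such a set into $\lfloor mr\rfloor$ sets with separation at least $r$.

The main step in the proof of Theorem 2.1 is the following estimate for networks in the complex domain.

**Theorem 2.2** *Let $\kappa>\kappa_s$. There is $A=A(s,\kappa)\ge1$ such that for $g\in\mathbb G_{m,K}$, $1\le p\le\infty$ and $\omega=\kappa m+A\sqrt K$,*
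$$\|g(\cdot+iy)\|_p\le\exp(\omega|y|+|y|^2)\|g\|_p,\qquad y\in\mathbb R^s.\tag{2.8}$$
*Consequently, for every unit vector $\theta$ and integer $k\ge1$,*
$$\|\partial_\theta^kg\|_p\le3\sqrt k\,(\omega+\sqrt k)^k\|g\|_p.\tag{2.9}$$

The case $K=1$ of (2.9) is the inequality of [10] with no bound on the number of neurons. The case $m=0$ recovers that of [3] for $p\ge1$. The general case does not follow from these by the triangle inequality, because the $K$ summands may cancel almost completely.

We turn to necessary and sufficient conditions. Let $0<d\le\sigma$. We say that $X$ has the *aliasing property* $\mathcal A(\sigma,d,\Lambda)$ if for every $\xi$ with $|\xi|=\sigma$ there is a function $H$ with
$$H\in\mathbb B_{\sigma-d},\qquad\|H\|_\infty\le\Lambda,\qquad H=e_\xi\ \text{ on }X.$$
Replacing $H$ by $H^k$, we see that
$$\mathcal A(\sigma,d,\Lambda)\ \text{ implies }\ \mathcal A(k\sigma,kd,\Lambda^k),\qquad k=1,2,\dots.\tag{2.10}$$

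**Theorem 2.3** *Let $\mathcal X_1\subset\mathcal X_2\subset\cdots$ be nonempty families of finite subsets of $\mathbb R^s$, each invariant under translations, and let $V_m=\bigcup_{X\in\mathcal X_m}V(X)$. Let $1\le p\le\infty$ and $\beta>0$. The following statements are equivalent. Each asserts the existence of a constant $C\ge1$, depending only on the families, $p$ and $\beta$.*

(a) *If $\|f\|_p\le S$, and if $T_p(f,m)\le Sm^{-\beta}$ and $\operatorname{dist}(p;f,V_m)\le Sm^{-\beta}$ for $m=1,2,\dots$, then $\operatorname{dist}(p;f,\mathbb W_n)\le CSn^{-\beta/2}$ for $n=1,2,\dots$.*

(b) *For all $m$ and $g\in V_m$, we have $\|\nabla g\|_p\le Cm\|g\|_p$.*

(c) *For all $m$, every $X\in\mathcal X_m$ has the property $\mathcal A(2Cm,Cm,\exp(C^2m^2))$.*

*If $s=1$, they are also equivalent to the following.*

(d) *For all $m$ and $X\in\mathcal X_m$, every closed interval of length $m$ contains at most $Cm^2$ points of $X$.*

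In particular, the validity of the converse theorem depends on neither $p$ nor $\beta$.

In the proofs, $c,c_1$ denote positive constants which may change at each occurrence. They depend only on $s$ and on parameters fixed in the statement at hand, such as $\kappa$ or $\delta$. They never depend on $p$.

## 3 Proof of the converse theorems

### 3.1 Ideas behind the proof

For $g=G*\mu$, the norm of $g(\cdot+iy)$ measures the part of $\mu$ near the frequency $-2y$. Aliasing expresses the high frequencies of $\mu$ in terms of lower ones. This gives a maximum principle, which leads to (2.8) by convexity (Section 3.3).

For a separated set, aliasing comes from interpolation by band-limited functions. For a union of such sets we multiply functions vanishing on the individual sets, and use a truncated reciprocal series (Section 3.2). The last device is borrowed from Turán's power sum method [16]. The addition of the radii $1/q(X_j)$ is familiar from inequalities of Ingham–Beurling type (see [6]), whose constants depend on the separation of the whole union. Here the bound is exponential in $K$ and independent of that separation.

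We use some standard facts about entire functions of exponential type (see [14, Chapter 3]). The spectrum of a product of bounded band-limited functions lies in the sum of their spectra. If $H$ is bounded and has spectrum in a closed ball $\Omega$, then
$$|H(x+iy)|\le\|H\|_\infty\exp\Big(\max_{\zeta\in\Omega}(-\zeta\cdot y)\Big).\tag{3.1}$$
If $v\in L^p$ has spectrum in $B(0,\sigma)$ and $h=\pi/\sigma$, then
$$\|v(\cdot+iy)\|_p\le e^{\sigma|y|}\|v\|_p,\qquad\|v\|_\infty\le c\sigma^{s/p}\|v\|_p,\qquad h^{s/p}\|(v(hk))_{k\in\mathbb Z^s}\|_{\ell^p}\le c\|v\|_p.\tag{3.2}$$

### 3.2 Aliasing on unions of separated sets

The first lemma is proved by Beurling's method of weak limits [2].

**Lemma 3.1** *Let $a>\kappa_s$. There is $\Gamma=\Gamma(s,a)\ge1$ with the following property. If $w>0$, $Y$ is finite, $q(Y)\ge1/w$, and $|b_y|\le1$ for $y\in Y$, then some $H\in\mathbb B_{aw}$ satisfies $\|H\|_\infty\le\Gamma$ and $H(y)=b_y$ for all $y\in Y$.*

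**Proof.** By dilation we may take $w=1$. Choose $\kappa_s<a_1<a_2<a$, and an even Schwartz function $\psi$ with spectrum in $B(0,a_2)$ and $\hat\psi=1$ on $B(0,a_1)$. We claim that
$$\max_{y\in Y}|\mu(\{y\})|\le c\|\psi*\mu\|_\infty\tag{3.3}$$
for every finite $Y$ with $q(Y)\ge1$ and every measure $\mu$ on $Y$.

If not, then after translation and normalization there are such measures $\mu_n$, with masses bounded by $1$ and mass $1$ at the origin, for which $\|\psi*\mu_n\|_\infty\to0$. The number of atoms in any fixed ball is bounded. Hence a subsequence converges vaguely to a measure $\mu$ with masses bounded by $1$, mass $1$ at the origin, and atoms at mutual distance at least $2$. Since $\psi$ decreases rapidly, $\psi*\mu=0$. Thus $\mu$ has no spectrum in $\{|\xi|<a_1\}$, which contradicts $a_1>\kappa_s$.

By (3.3) and the Hahn–Banach theorem, for each $y\in Y$ there is a measure $\nu_y$ of total variation at most $c$ such that $\mu(\{y\})=\int(\psi*\mu)\,d\nu_y$ for all $\mu$ on $Y$. The function $L_y=\psi*\nu_y$ belongs to $\mathbb B_{a_2}$, is bounded by $c$, equals $1$ at $y$, and vanishes on the rest of $Y$. Let $\phi$ be a Schwartz function with $\phi(0)=1$ and spectrum in $B(0,a-a_2)$. The separation of $Y$ gives $\sum_y|\phi(x-y)|\le c$. Therefore $H=\sum_yb_y\,\phi(\cdot-y)L_y$ has the required properties. □

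**Proposition 3.1** *Let $\kappa_s<a<b$, and let $\Gamma$ be as in Lemma 3.1. Let $X=X_1\cup\dots\cup X_K$ be finite, with $\sum_j1/q(X_j)\le m$. Then for every $D>0$, the set $X$ has the property*
$$\mathcal A\big(b(m+2D),\,(b-a)D,\,(3\Gamma)^{2K}\big).$$

**Proof.** Put $w_j=1/q(X_j)+D/K$ and $w=(w_1,\dots,w_K)$, so that $\sum_j w_j\le m+D$. Fix a unit vector $\theta$. By Lemma 3.1 there is $H_j\in\mathbb B_{aw_j}$, bounded by $\Gamma$, which equals $e_{bw_j\theta}$ on $X_j$. Then $U_j=e_{-bw_j\theta}H_j$ equals $1$ on $X_j$, and has spectrum in $B(-bw_j\theta,aw_j)$.

With $\alpha$ ranging over $\mathbb Z_+^K$, consider the polynomial
$$P(u_1,\dots,u_K)=1-\prod_{j=1}^K(1-u_j)\sum_{\alpha\cdot w<D}u^\alpha.$$
As a formal power series, it equals $\prod_j(1-u_j)\sum_{\alpha\cdot w\ge D}u^\alpha$. The two expressions show that every monomial $u^\gamma$ occurring in $P$ satisfies
$$D\le\gamma\cdot w\le m+2D.\tag{3.4}$$

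The function $U=P(U_1,\dots,U_K)$ equals $1$ on $X$. Since $w_j\ge D/K$, the condition $\alpha\cdot w<D$ implies $\sum_j\alpha_j<K$. There are at most $\binom{2K-1}{K}\le4^K$ such $\alpha$. Hence
$$\|U\|_\infty\le1+(2\Gamma)^K(4\Gamma)^K\le(3\Gamma)^{2K}.$$

Let $\sigma=b(m+2D)$ and $H=e_{\sigma\theta}U$, so that $H=e_{\sigma\theta}$ on $X$. A monomial with $\gamma\cdot w=r$ contributes to $H$ a function with spectrum in $B((\sigma-br)\theta,ar)$. By (3.4), $\sigma-br\ge0$, and this ball lies in $B(0,\sigma-(b-a)D)$. □

### 3.3 Growth of networks in the complex domain

For a finitely supported measure $\mu$ and $g=G*\mu$, put $M(\xi)=\|G*(e_\xi\mu)\|_p$. This function is bounded and continuous. Since $G(x+iy-t)=e^{|y|^2-2iy\cdot x}G(x-t)e_{2y}(t)$, we have
$$\|g(\cdot+iy)\|_p=e^{|y|^2}M(2y).\tag{3.5}$$
The next lemma is a product estimate of a kind that is standard for the short-time Fourier transform.

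**Lemma 3.2** *Let $H$ be bounded, with spectrum in a closed ball $\Omega$, and let $\rho(\eta)$ be the distance from $\eta$ to $\Omega$. Then*
$$\|G*(H\mu)\|_p\le c\|H\|_\infty\int_{\mathbb R^s}e^{-\rho(\eta)^2/8}M(\eta)\,d\eta.$$

**Proof.** For $a\in\mathbb R^s$, let $\Theta_a$ be the Fourier transform of $t\mapsto e^{-2|t-a|^2}H(t)$. Moving the integration to $\mathbb R^s+iy$ and using (3.1), we get
$$|\Theta_a(\eta)|\le c\|H\|_\infty\exp\Big(2|y|^2+\max_{\zeta\in\Omega}(\eta-\zeta)\cdot y\Big).$$
Let $\zeta_0$ be the point of $\Omega$ nearest to $\eta$. By convexity, $(\eta-\zeta)\cdot(\eta-\zeta_0)\ge\rho(\eta)^2$ for $\zeta\in\Omega$. The choice $y=-(\eta-\zeta_0)/4$ therefore gives $|\Theta_a(\eta)|\le c\|H\|_\infty e^{-\rho(\eta)^2/8}$.

Since $\int G(x'-t)^2dx'=(\pi/2)^{s/2}$, we have
$$G(x-t)H(t)=(2/\pi)^{s/2}\int e^{-|x-x'|^2/2}\Big[e^{-2|t-(x+x')/2|^2}H(t)\Big]G(x'-t)\,dx'.$$
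We apply Fourier inversion in $t$ to the bracket and integrate with respect to $\mu$. This yields
$$|G*(H\mu)(x)|\le c\|H\|_\infty\iint e^{-|x-x'|^2/2}e^{-\rho(\eta)^2/8}\,|G*(e_\eta\mu)(x')|\,dx'\,d\eta.$$
The inequalities of Minkowski and Young complete the proof. □

**Proposition 3.2** *There is $c_*=c_*(s)$ with the following property. Suppose that a finite set $X$ has the property $\mathcal A(\sigma,d,\Lambda)$, and that*
$$c_*(1+\sigma)^s\Lambda<e^{d^2/16}.\tag{3.6}$$
*Then every $g\in V(X)$ satisfies (2.8) with $\omega=\sigma+d/4$, for all $1\le p\le\infty$.*

**Proof.** Let $g=G*\mu\ne0$ and $\lambda=d/8$. The function $M(\xi)e^{-\lambda|\xi|}$ attains a positive maximum at some point $\xi^*$. We first show that $|\xi^*|<\sigma$.

Suppose not, and put $\xi_0=\sigma\xi^*/|\xi^*|$. Let $H_0$ be the function given by the aliasing property at $\xi_0$, and let $H=e_{\xi^*-\xi_0}H_0$. Then $H\mu=e_{\xi^*}\mu$, and the spectrum of $H$ lies in
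$$\Omega=B(\xi^*-\xi_0,\sigma-d)\subset B(0,|\xi^*|-d).$$
By the choice of $\xi^*$, we have $M(\eta)\le M(\xi^*)e^{\lambda(\rho(\eta)-d)}$. Lemma 3.2 and the inequality $\lambda\rho\le4\lambda^2+\rho^2/16$ now give
$$M(\xi^*)\le c\Lambda M(\xi^*)e^{4\lambda^2-\lambda d}\int e^{-\rho(\eta)^2/16}d\eta\le c_*(1+\sigma)^s\Lambda e^{-d^2/16}M(\xi^*).$$
This contradicts (3.6).

Next, let $\Phi(r)=\max_{|\theta|=1}\log\|g(\cdot+ir\theta)\|_p$. The three lines theorem, applied to the $L^p$-valued entire functions $z\mapsto g(\cdot+z\theta)$, shows that $\Phi$ is convex. By (3.5), the function $\Phi(r)-r^2-2\lambda r$ attains its maximum over $r\ge0$ at $r_0=|\xi^*|/2$. Since $2r_0+2\lambda\le\omega$, it follows that
$$\Phi(r)\le\Phi(r_0)+\omega(r-r_0)+(r-r_0)^2,\qquad r\ge r_0.\tag{3.7}$$
Thus the right derivative of $\Phi$ at $r_0$ is at most $\omega$. By convexity, $\Phi(r)\le\Phi(0)+\omega r$ for $0\le r\le r_0$. Together with (3.7), this gives $\Phi(r)\le\Phi(0)+\omega r+r^2$ for all $r\ge0$. □

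**Proof of Theorem 2.2.** Choose $\kappa_s<a<b<\kappa$, and define $\epsilon>0$ by $b(1+3\epsilon)=\kappa$. We use Proposition 3.1 with $D=\epsilon m+A_0\sqrt K$, where $A_0$ is to be chosen. Then $D\ge A_0$, $K\le D^2/A_0^2$, and $\sigma=b(m+2D)\le cD$. The logarithm of the left side of (3.6) is at most
$$\log c_*+s\log(1+cD)+2A_0^{-2}D^2\log(3\Gamma).$$
If $A_0=A_0(s,\kappa)$ is large, this is less than $(b-a)^2D^2/16=d^2/16$. Proposition 3.2 applies, and
$$\sigma+d/4\le b(m+3D)=\kappa m+3bA_0\sqrt K.$$
This proves (2.8).

Cauchy's formula for $z\mapsto g(\cdot+z\theta)$ on $|z|=r$ gives $\|\partial_\theta^kg\|_p\le k!\,r^{-k}e^{\omega r+r^2}\|g\|_p$. For $r=k/(\omega+\sqrt k)$ we have $\omega r+r^2\le k$. Since $k!\le3\sqrt k\,(k/e)^k$, we obtain (2.9). □

### 3.4 Approximation of networks by band-limited functions and weighted polynomials

**Proposition 3.3** *Let $0<\delta<1$, and let $g$ be a network satisfying (2.8) with $0<\omega\le(1-\delta)\rho$. Then there is $v\in\mathbb B_\rho$ with $\|g-v\|_p\le ce^{-c_1\rho^2}\|g\|_p$.*

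**Proof.** Let $r=\sqrt s$. Fix a Schwartz function $\psi$ with spectrum in $B(0,r)$ and $\sum_{k\in\mathbb Z^s}\hat\psi(\cdot-k)=1$. Then $g=\sum_kg_k$, where $g_k=(e_k\psi)*g$. By Cauchy's theorem, for every $y\in\mathbb R^s$,
$$g_k(x)=\int(e_k\psi)(t-iy)\,g(x-t+iy)\,dt.$$
Hence (2.8) and (3.2) give
$$\|g_k\|_p\le\|\psi\|_1\exp\big(k\cdot y+(r+\omega)|y|+|y|^2\big)\|g\|_p.$$
Minimizing over $y$, we obtain $\|g_k\|_p\le c\exp(-(|k|-r-\omega)_+^2/4)\|g\|_p$.

Put $v=\sum_{|k|\le\rho-r}g_k$. For the remaining $k$ we have $\omega\le(1-\delta)(|k|+r)$, so that $|k|-r-\omega\ge\delta|k|-2r$. Summation over these $k$ proves the assertion. □

Let $h_k$, $k\in\mathbb Z_+^s$, be the orthonormal Hermite functions, and write $|k|_1=\sum_j k_j$. Those with $|k|_1\le n$ span $\mathbb W_n$. They satisfy $(-\Delta+|x|^2)h_k=(2|k|_1+s)h_k$, the bound $\|h_k\|_p\le c(1+|k|_1)^{c_1}$, and
$$\sum_kh_k(x)\frac{z^k}{\sqrt{k!}}=\pi^{-s/4}\exp\big(-|x|^2/2+\sqrt2\,x\cdot z-z\cdot z/2\big),\qquad z\in\mathbb C^s,\tag{3.8}$$
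with convergence in $L^2$ (see [15, Section 5.5] and [8]). We estimate Hermite coefficients by means of the Bargmann transform [1].

**Proposition 3.4** *Let $0<\delta<1$, $v\in\mathbb B_\rho$, $\tau>0$, and*
$$\chi(x)=(2\pi)^{-s/2}\int_{|a|\le\tau}e^{-|x-a|^2/2}\,da.$$
*If $\sqrt{\rho^2+\tau^2}\le(1-\delta)\sqrt{2n}$, then $\operatorname{dist}(p;\chi v,\mathbb W_n)\le ce^{-c_1n}\|v\|_\infty$.*

**Proof.** We may assume $\|v\|_\infty=1$. Fix $a$ with $|a|\le\tau$, and let $b_k$ be the Hermite coefficients of $e^{-|x-a|^2/2}v(x)$. Using (3.8) and completing the square, we find
$$F(z):=\sum_kb_k\frac{z^k}{\sqrt{k!}}=\pi^{-s/4}\exp\Big(-\frac{|a|^2}4+\frac{a\cdot z}{\sqrt2}\Big)\,(G*v)\Big(\frac a2+\frac z{\sqrt2}\Big).$$

For every $y_0\in\mathbb R^s$, a shift of the contour and (3.1) give
$$|(G*v)(x+iy)|\le c\exp(|y_0|^2+\rho|y-y_0|).$$
Take $y_0$ in the direction of $y$, of length $\ell/2$, where $\ell=\min(\rho,2|y|)$. The exponent becomes $\ell|y|-\ell^2/4$. We use this with $y=\operatorname{Im}z/\sqrt2$, and put $r=\sqrt{|a|^2+\ell^2}\le(1-\delta)\sqrt{2n}$. The Schwarz inequality gives
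$$|F(z)|\le c\exp\Big(\frac{r|z|}{\sqrt2}-\frac{r^2}4\Big)=c\exp\Big(\frac{|z|^2}2-\frac{(\sqrt2|z|-r)^2}4\Big).$$

Apply Cauchy's estimate on the torus $|z_j|=\sqrt{k_j}$, setting $z_j=0$ when $k_j=0$. With Stirling's formula, this yields
$$|b_k|\le c(1+|k|_1)^{s/4}\exp(-\delta^2|k|_1/2),\qquad|k|_1>n.$$
Integration over $a$ gives the same bound, multiplied by $c\tau^s\le cn^{s/2}$, for the coefficients of $\chi v$. The terms of its Hermite series with $|k|_1>n$ therefore have a sum of $L^p$ norm at most $ce^{-c_1n}$. □

**Proposition 3.5** *Let $0<\delta<1$ and $f\in L^p$. Let $g$ be a network with $\|f-g\|_p\le\|f\|_p$ which satisfies (2.8) with $0<\omega\le(1-\delta)\sigma$. Then statements* (a) *and* (b) *of Theorem 2.1 hold with $\|f-g\|_p$ in place of $E$.*

**Proof.** We have $\|g\|_p\le2\|f\|_p$, so (a) follows from Proposition 3.3.

For (b), let $R=\sqrt{2n}$, and define $\epsilon>0$ by $1-3\epsilon=\max(1-\delta,2^{-1/2})$. The hypothesis on $n$ gives $\sqrt{\omega^2+t^2}\le(1-3\epsilon)R$. Put $\rho=\omega+\epsilon R$ and $\tau=t+\epsilon R$. Then
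$$\sqrt{\rho^2+\tau^2}\le(1-\epsilon)R,\qquad\epsilon R\le\rho\le R,\qquad\omega\le(1-\epsilon)\rho.$$
Proposition 3.3 gives $v\in\mathbb B_\rho$ with $\|g-v\|_p\le ce^{-c_1n}\|f\|_p$. By (3.2), $\|v\|_\infty\le cR^s\|f\|_p$.

The function $\chi$ of Proposition 3.4 satisfies $0\le\chi\le1$, and $1-\chi\le ce^{-c_1n}$ on $B(0,t)$. Therefore
$$\|f-\chi v\|_p\le\|(1-\chi)f\|_p+\|f-g\|_p+\|g-v\|_p\le T_p(f,t)+\|f-g\|_p+ce^{-c_1n}\|f\|_p.$$
It remains to apply Proposition 3.4 to $\chi v$. □

### 3.5 Proof of Theorem 2.1(a), (b) and Corollary 2.1

Fix $\delta\in(0,1/4)$ with $(1-3\delta)\kappa>\kappa_s$. Let $A'$ be the constant of Theorem 2.2 for $(1-3\delta)\kappa$, and put $A=A'/(1-3\delta)$. Then (2.2) implies $\sigma\ge1$, and
$$\text{every }g\in\mathbb G_{m,K}\text{ satisfies (2.8) with }\omega=(1-3\delta)\sigma.\tag{3.9}$$
Since $0\in\mathbb G_{m,K}$, the infimum defining $E$ may be restricted to those $g$ with $\|f-g\|_p\le\|f\|_p$. Parts (a) and (b) now follow from Proposition 3.5.

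For the corollary, fix $\kappa=\kappa_s+1$, and let $m$ be the largest integer with $((\kappa+A)^2+2)m^2\le2n$. If $m=0$, then $n\le c$, and the bound $\operatorname{dist}(p;f,\mathbb W_n)\le S$ suffices. Otherwise $m\ge c\sqrt n$, and we apply (b) with $K=m^2$, $t=m$ and $\sigma=(\kappa+A)m$. □

## 4 Proof of sharpness and of the characterization

### 4.1 Sharpness of the constant

We prove the last assertion of Theorem 2.1. Let $0<\kappa<\kappa_s$, and choose $\epsilon>0$ with $b:=(1+\epsilon)(\kappa+5\epsilon)<\kappa_s$. Let $m$ be large. By dilation, there is a nonzero measure $\mu$ with bounded masses, with atoms at mutual distance at least $2/m$, and with no spectrum in $\{|\xi|<bm\}$.

Write $G^a(x)=e^{-a|x|^2}$, and put $f=G*(G^\epsilon\mu)$. Completing the square gives
$$f=wu,\qquad w=G^{\epsilon/(1+\epsilon)},\qquad u(x)=(G^{1+\epsilon}*\mu)\big(x/(1+\epsilon)\big).$$
The function $u$ is bounded and nonzero, and has no spectrum in $\{|\xi|<(\kappa+5\epsilon)m\}$. Replacing $\mu$ by a multiple of a translate, we may assume that $\|u\|_\infty=1$ and $|u(0)|\ge1/2$.

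The masses of $G^\epsilon\mu$ are summable. Hence $f$ is a limit of networks in $\mathbb G_{m,1}$, both in $L^2$ and uniformly together with its first derivatives. Thus $E=0$, and (2.9) gives $\|\nabla f\|_\infty\le cm$. Since $|f(0)|\ge1/2$, we get $\|f\|_2\ge cm^{-s/2}$. In particular, $T_2(f,\epsilon m)=o(\|f\|_2)$ as $m\to\infty$.

Write $w=w_1+w_2$, where $w_1$ is a Schwartz function with spectrum in $B(0,\epsilon m)$ and $\|w_2\|_2\le ce^{-c_1m^2}$. Then $f_1=w_1u$ has no spectrum in $\{|\xi|<(\kappa+4\epsilon)m\}$, and $\|f-f_1\|_2=o(\|f\|_2)$.

Whatever the value of $A$, the number $\sigma=(\kappa+\epsilon)m$ satisfies (2.2) with $K=1$ for large $m$. By Plancherel's theorem, $\operatorname{dist}(2;f,\mathbb B_\sigma)=(1-o(1))\|f\|_2$. So (a) fails.

Now take $t=\epsilon m$ and $n=\lceil(\sigma^2+2t^2)/2\rceil$. For large $m$ we have $\sqrt{2n+s}\le(\kappa+3\epsilon)m$. If (b) were true, there would be $P\in\mathbb W_n$ with $\|P-f_1\|_2=o(\|f\|_2)$. Plancherel's theorem would then give $\|\nabla P\|_2\ge(\kappa+4\epsilon-o(1))m\|P\|_2$, with $P\neq0$. This is impossible, because
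$$\|\nabla P\|_2^2\le\langle(-\Delta+|x|^2)P,P\rangle\le(2n+s)\|P\|_2^2.\qquad\square$$

### 4.2 Proof of Theorem 2.3

Fix an even Schwartz function $\psi$ with $\int\psi=1$ and spectrum in $B(0,1)$, and put $\psi_\sigma(x)=\sigma^s\psi(\sigma x)$. In this subsection $c,c_1$ depend only on $s$, while $C,C_1,C_2$ may also depend on the families, $p$ and $\beta$.

**Lemma 4.1** *Let $X$ be finite and $\sigma\ge1$. Suppose that*
$$\|G*G*\mu\|_\infty\le c\|\psi_\sigma*\mu\|_1\tag{4.1}$$
*for all measures $\mu$ on $X$. Then $X$ has the property $\mathcal A(2k\sigma,k\sigma,\exp(k^2\sigma^2))$, for a positive integer $k$ depending only on $s$.*

**Proof.** Let $\phi$ be a real Schwartz function with spectrum in $B(0,1)$ and $\int\phi^2=1$. Poisson's formula gives $\sum_{a\in\mathbb Z^s}\phi(\cdot-a)^2=1$.

Let $|\xi|=4\sigma$. We have $\phi e_\xi=G*G*r$, where $\hat r(\eta)=\pi^{-s}e^{|\eta|^2/2}\hat\phi(\eta-\xi)$. The function $\hat r$ is supported in $B(\xi,1)$, and its derivatives of order at most $s+1$ are bounded by $ce^{|\xi|^2}$. Thus $\|r\|_1\le ce^{|\xi|^2}$. By translation, each $\phi(\cdot-a)e_\xi$ has such a representation with the same bound. Hence (4.1) gives
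$$\Big|\int\phi(\cdot-a)e_\xi\,d\mu\Big|\le ce^{16\sigma^2}\|\psi_\sigma*\mu\|_1.$$

By the Hahn–Banach theorem, there is a function $b_a$ with $\|b_a\|_\infty\le ce^{16\sigma^2}$ such that $\psi_\sigma*b_a=\phi(\cdot-a)e_\xi$ on $X$. The function
$$H=\sum_{a\in\mathbb Z^s}\phi(\cdot-a)\,(\psi_\sigma*b_a)$$
belongs to $\mathbb B_{\sigma+1}\subset\mathbb B_{2\sigma}$, equals $e_\xi$ on $X$, and is bounded by $e^{c_1\sigma^2}$. So $X$ has the property $\mathcal A(4\sigma,2\sigma,e^{c_1\sigma^2})$. We apply (2.10) with an integer power $j\ge c_1$, and take $k=2j$. □

**(c) implies (a) and (b).** By (2.10), every $X\in\mathcal X_m$ has the property $\mathcal A(2kCm,kCm,\exp(kC^2m^2))$. For $k$ large, depending only on $s$, these parameters satisfy (3.6). Thus every $g\in V_m$ satisfies (2.8) with $\omega=C_1m$. Statement (b) follows from Cauchy's formula, as in the proof of (2.9). Statement (a) follows from Proposition 3.5 with $\sigma=2C_1m$ and $t=m$, as in the proof of Corollary 2.1.

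**(b) implies (c).** For $g=G*\mu\in V_m$, we have
$$\|g-\psi_\sigma*g\|_p\le c\sigma^{-1}\|\nabla g\|_p\le\|g\|_p/2$$
when $\sigma=C_1m$ and $C_1$ is large. By the inequalities of Hölder and Young,
$$\|G*g\|_\infty\le c\|g\|_p\le c\|G*\psi_\sigma*\mu\|_p\le c\|\psi_\sigma*\mu\|_1.$$
Lemma 4.1 now gives (c).

**(a) implies (c).** Let $\mu\ne0$ be a measure on $X\in\mathcal X_m$. We shall prove (4.1) with $\sigma=C_2m$. Put $w(x)=e^{-2|x|^2}$ and $v=w*\mu$. Both (4.1) and the family $\mathcal X_m$ are invariant under translations, so we may assume that
$$\|wv\|_p=\max_{a\in\mathbb R^s}\|w(\cdot-a)v\|_p=1.$$
Then
$$\|v\|_{L^p(Q)}\le c\quad\text{for every unit cube }Q.\tag{4.2}$$
Since $G*G$ is a constant multiple of $e^{-2|\cdot|^2/3}*w$, (4.2) implies $\|G*G*\mu\|_\infty\le c$. It remains to bound $\|\psi_\sigma*\mu\|_1$ from below.

The network $g=G*(G\mu)$ belongs to $V_m$, and $g(2x)=w(x)v(x)$. By (4.2), $\|g\|_p\le c$ and $T_p(g,t)\le ce^{-c_1t^2}$. The distance from $g$ to $V_j$ is zero for $j\ge m$, and at most $\|g\|_p$ for $j<m$. Thus $g$ satisfies the hypotheses of (a) with $S=Cm^\beta$. For $n\ge m^2$ we obtain $P\in\mathbb W_n$ with
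$$\|g-P\|_p\le C(m^2/n)^{\beta/2},\qquad\|P\|_p\le C.$$

Freud's Markov–Bernstein inequality (see [8]), applied in each variable, gives $\|\nabla P\|_p\le C\sqrt n\|P\|_p$ for all $P\in\mathbb W_n$. Hence for $h\in\mathbb R^s$,
$$\|(wv)(\cdot-h)-wv\|_p\le C\big((m^2/n)^{\beta/2}+\sqrt n\,|h|\big).$$
Writing $w(\cdot-h)-w$ as an integral of translates of $-h\cdot\nabla w$ and using (4.2), we also get
$$\|(w(\cdot-h)-w)\,v(\cdot-h)\|_p\le c|h|.$$
These two estimates bound $\|w\,(v(\cdot-h)-v)\|_p$. Integration against $|\psi_\sigma(h)|$ gives
$$\|w\,(\psi_\sigma*v-v)\|_p\le C\big((m^2/n)^{\beta/2}+\sqrt n/\sigma\big).$$

Choose first $n=C_1m^2$ and then $\sigma=C_2m$ so that the right side is at most $1/2$. Then
$$1/2\le\|w\,(\psi_\sigma*v)\|_p\le\|w*\psi_\sigma*\mu\|_p\le c\|\psi_\sigma*\mu\|_1.$$
This proves (4.1), and Lemma 4.1 gives (c).

Finally, let $s=1$.

**(c) implies (d).** Put $\tau=Cm$, and let $H$ be the function given by (c) for $\xi=2\tau$. The entire function $F(z)=e^{2i\tau z}-H(z)$ vanishes on $X$. Let $a\in\mathbb R$ and $z_0=a-2i\tau$. By (3.1),
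$$|F(z_0)|\ge e^{4\tau^2}-e^{3\tau^2}\ge1,\qquad|F(z)|\le2e^{16\tau^2}\quad\text{for }|z-z_0|\le6\tau.$$
By Jensen's formula, $F$ has at most $c\tau^2$ zeros in the disc $|z-z_0|\le3\tau$. This disc contains $[a,a+m]$.

**(d) implies (b).** List the points of $X\in\mathcal X_m$ as $x_1<x_2<\cdots$, and put $K=\lceil Cm^2\rceil$. By (d), $x_{j+K}-x_j>m$. The residue classes of the index modulo $K$ therefore split $X$ into $K$ sets with separation at least $m/2$. Hence $V(X)\subset\mathbb G_{2K/m,K}$, and (b) follows from (2.9). □

## 5 A construction of linear operators

In this section we prove Theorem 2.1(c). We deconvolve a smoothed version of $f$, and discretize the convolution on a lattice. This use of Poisson's formula follows Maz'ya and Schmidt [7] and Hangelbroek and Ron [4].

Let $\delta$ be as in Section 3.5. Fix a real, even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, with $\hat\varphi=1$ on $B(0,1-2\delta)$, and with spectrum in $B(0,1-\delta)$. Put $h=\pi/\sigma$, $L=\sqrt{8/\delta}$, and
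$$v=\sigma^s\varphi(\sigma\,\cdot)*f,\qquad\chi(x)=\Big(\frac\delta{2\pi}\Big)^{s/2}\int_{|a|\le t+\sigma}e^{-\delta|x-a|^2/2}\,da,\qquad u=\chi v.$$
These functions are entire. We have $\|v\|_p\le c\|f\|_p$, and
$$|u(x+iy)|\le\chi(x)e^{\delta|y|^2/2}|v(x+iy)|.\tag{5.1}$$
We define
$$F(x)=\pi^{-s}\int_{\mathbb R^s} u(x+iy)e^{-|y|^2}dy,\qquad\mathcal L_{\sigma,t}f=h^s\sum_{k\in\mathbb Z^s,\ |hk|\le t+(1+L)\sigma}F(hk)\,G(\cdot-hk).\tag{5.2}$$
The coefficients are linear functionals of $f$. The error has three parts.

**Smoothing.** Convolution with $\sigma^s\varphi(\sigma\,\cdot)$ reproduces $\mathbb B_{(1-2\delta)\sigma}$. Hence
$$\|f-v\|_p\le c_0\operatorname{dist}(p;f,\mathbb B_{(1-2\delta)\sigma}),$$
with $c_0=1+\|\varphi\|_1$ in general, and with $c_0=1$ for $p=2$. By (3.9) and Proposition 3.3, this distance is at most $E+ce^{-c_1\sigma^2}\|f\|_p$. Also $0\le\chi\le1$, and $1-\chi\le ce^{-c_1\sigma^2}$ on $B(0,t)$. Therefore
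$$\|f-u\|_p\le c_0E+T_p(f,t)+ce^{-c_1\sigma^2}\|f\|_p.\tag{5.3}$$

**Discretization.** By (5.1), (3.2) and Cauchy's estimates, $F$ is a Schwartz function. The Fourier transform of $u(\cdot+iy)$ is $e^{-y\cdot\xi}\hat u(\xi)$, so that $\hat F=\hat u/\hat G$. Poisson's formula then gives
$$h^s\sum_{k\in\mathbb Z^s}F(hk)G(x-hk)=\sum_{j\in\mathbb Z^s}G*(e_{2\sigma j}F)(x)=\sum_{j\in\mathbb Z^s}e_{2\sigma j}(x)\,e^{-\sigma^2|j|^2}u(x+i\sigma j).$$
The term with $j=0$ is $u$. By (5.1) and (3.2), a term with $j\ne0$ has norm at most
$$\exp\big(-(1-\delta/2)\sigma^2|j|^2+(1-\delta)\sigma^2|j|\big)\|v\|_p\le e^{-\delta\sigma^2|j|^2/2}\|v\|_p.$$
So the full lattice sum differs from $u$ by at most $ce^{-c_1\sigma^2}\|f\|_p$ in norm.

**Truncation.** Since $h\le\pi$, we have $h^s\sum_kG(x-hk)\le c$. Hölder's inequality therefore gives
$$\Big\|h^s\sum_kb_kG(\cdot-hk)\Big\|_p\le ch^{s/p}\|(b_k)\|_{\ell^p}.$$
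For the indices omitted in (5.2), $\chi(hk)\le ce^{-\delta L^2\sigma^2/4}=ce^{-2\sigma^2}$. By (5.1), Minkowski's inequality and (3.2), the sum of the omitted terms has norm at most
$$ce^{-2\sigma^2}\|v\|_p\int e^{\sigma|y|-|y|^2/2}\,dy\le ce^{-\sigma^2}\|f\|_p.$$

Adding the last two errors to (5.3), we obtain (2.5). This completes the proof of Theorem 2.1. □

## A Appendix

The following bounds are classical in the theory of Ingham's inequality (see [5, 6]). We include a proof adapted to our definition of $\kappa_s$. We do not evaluate $\kappa_s$ for $s\ge2$; the results above do not require its value.

**Proposition A.1** *Let $\lambda_s$ be the first Dirichlet eigenvalue of $-\Delta$ on the unit ball of $\mathbb R^s$. Then $\pi\sqrt s/2\le\kappa_s\le\sqrt{\lambda_s}$. In particular, $\kappa_1=\pi/2$.*

**Proof.** By Poisson's formula, the measure $\sum_{k\in\mathbb Z^s}(-1)^{k_1+\dots+k_s}\delta_{2k}$ has spectrum $(\pi/2)(1,\dots,1)+\pi\mathbb Z^s$. This gives the lower bound.

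Let $0<R<R'<\kappa_s$. Take a measure as in the definition of $\kappa_s$, with no spectrum in $\{|\xi|<R'\}$. Multiply it by a Schwartz function which has spectrum in $B(0,R'-R)$ and is nonzero at one of the atoms. We obtain a nonzero finite measure $\mu=\sum a_y\delta_y$ with $\hat\mu=0$ on $\{|\xi|<R\}$.

Let $\phi$ be smooth and compactly supported in the open unit ball. The translates $\phi(\cdot-y)$ have disjoint supports, so Plancherel's theorem gives
$$\|\nabla\phi\|_2^2\sum|a_y|^2=\|\nabla(\phi*\mu)\|_2^2\ge R^2\|\phi*\mu\|_2^2=R^2\|\phi\|_2^2\sum|a_y|^2.$$
Hence $R^2\le\lambda_s$, which gives the upper bound. Finally, $\lambda_1=\pi^2/4$. □
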